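\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb R}\def\T{\mathbb T}\def\Z{\mathbb Z}\def\N{\mathbb N}
\def\bbE{\mathbb E}\def\C{\mathcal C}\def\cA{\mathcal A}\def\cK{\mathcal K}
\def\e{\varepsilon}\def\la{\lambda}
\def\ba{\mathbf a}\def\bi{\mathbf i}\def\bk{\mathbf k}\def\bs{\mathbf s}
\def\bt{\mathbf t}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bW{\mathbf W}\def\bH{\mathbf H}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{Sampling discretization error of $L_q$ norms with non-even $q$ for classes with mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
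We ask how well the $L_q$ norm can be discretized, with absolute error, on classes of periodic functions of $d\ge2$ variables with mixed smoothness $r$, when $q\ge1$ is not an even integer. For even $q$, and for all $q$ if $r\le1/2$, the optimal error with $m$ knots is known to be $m^{-r}$ up to logarithmic factors. We show that in general the power of $m$ depends on the dimension. For the classes $\bW^r_p$ and $\bH^r_p$ with $1/p<r<1$ the optimal exponent is the smaller of $r$ and $\frac12+\frac{2qr-1}{2d}$, both for equal and for arbitrary weights. For $p=\infty$ and $r\ge1$ we prove an upper bound for weighted formulas, in which a third exponent $\frac12+\frac{2q+1-1/r}{2d}$ enters the minimum. The resulting exponent is optimal if $r<2-2/d$, and also whenever the minimum is attained at one of the first two exponents.
\end{abstract}

\section{Introduction}

The subject of this paper is the replacement of the integral $\|f\|_q^q$ by a finite sum that serves all functions of a smoothness class at once. We work in the setting of Temlyakov's papers \cite{T1} and \cite{T2}. The main results are stated in this section. Their consequences and limits are discussed in Section \ref{Disc}.

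{\bf The absolute error setting.} Let $\mu$ be the normalized Lebesgue measure on $\T^d=[0,2\pi)^d$. For a class $W\subset\C(\T^d)$ of real functions and $1\le q<\infty$ put
$$
er_m^o(W,L_q):=\inf_{\xi^1,\dots,\xi^m;\,\la_1,\dots,\la_m}\ \sup_{f\in W}\Big|\|f\|_q^q-\sum_{j=1}^m\la_j|f(\xi^j)|^q\Big|.
$$
Here the weights are arbitrary real numbers. The same quantity with all $\la_j=1/m$ is denoted by $er_m(W,L_q)$. We write $a\ll b$ for $a\le Cb$, and $a\asymp b$ if $a\ll b\ll a$. Constants $C,c>0$ depend only on fixed parameters such as $d,p,q,r,\e$. Logarithms are to the base $2$, and $m\ge2$.

Two methods have been applied to the classes $\bW^r_p$ and $\bH^r_p$, $r>1/p$, of functions with mixed smoothness (they are defined in Section \ref{B}). The first uses the quasi-algebra property to reduce discretization to numerical integration. It gives (see \cite{T2})
$$
er_m^o(\bH^r_p,L_2)\asymp m^{-r}(\log m)^{d-1},
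$$
and it works for all even $q$ (see \cite{T1}). The second combines random knots with bounds for the entropy numbers. It was used in \cite{T1}, \cite{T2} for $q=2$ and by Kosov and Temlyakov \cite{KT} for all $q$. For $W=\bW^r_p$ or $W=\bH^r_p$ it gives (see \cite{KT}, Examples 2.1 and 2.2)
\be\label{I1}
er_m(W,L_q)\ll m^{-r}(\log m)^C,\qquad 1/p<r\le1/2,\quad 1\le q<\infty.
\ee
In both cases the dimension affects only the logarithm.

What happens if $q$ is not an even integer and $r>1/2$? Then the first method is unavailable, and the second gives nothing better than $m^{-1/2}$. The known lower bound $er^o_m(W,L_1)\gg m^{-r}$ comes from numerical integration (see \cite{T1}, Theorem 4.1). We show that, in general, neither of these two rates is the true one. Denote
$$
\rho_1:=\frac12+\frac{2qr-1}{2d},\qquad \rho_2:=\frac12+\frac{2q+1-1/r}{2d}.
$$
In Section \ref{D} we prove the following result on small smoothness.

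\begin{Theorem}\label{IT1}
Let $d\ge2$, $1<p\le\infty$, $1/p<r<1$, and let $q\in[1,\infty)$ not be an even integer. Put $\rho:=\min(r,\rho_1)$. Then for $W=\bW^r_p$ and for $W=\bH^r_p$
$$
m^{-\rho}\ll er_m^o(W,L_q)\le er_m(W,L_q)\ll m^{-\rho}(\log m)^C.
$$
\end{Theorem}

For $q=1$ the two exponents cross at $r=1/2$ in every dimension. Thus, for the $L_1$ norm, the restriction $r\le1/2$ in (\ref{I1}) is necessary. In Sections \ref{E} and \ref{F} we treat larger smoothness, where a third regime appears.

\begin{Theorem}\label{IT2}
Let $d\ge2$, $r\ge1$, and let $q\in[1,\infty)$ not be an even integer. Put $\rho:=\min(r,\rho_1,\rho_2)$, and let $W=\bW^r_\infty$ or $W=\bH^r_\infty$. Then for every $\e>0$
$$
er_m^o(W,L_q)\ll m^{-\rho+\e},\qquad er_m(W,L_q)\ll m^{-\min(\rho,1)+\e}.
$$
If $\rho=\min(r,\rho_1)$, or if $r<2-2/d$, then also
$$
er_m^o(W,L_q)\gg m^{-\rho-\e}.
$$
In the remaining cases $er_m^o(W,L_q)\gg m^{-\rho-1/(2rd)}$.
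\end{Theorem}

For $r\ge1$ the inequality $\rho_1\le\rho_2$ is equivalent to $r\le(q+1+\sqrt{q^2+1})/(2q)$. For example, if $q=1$, $p=\infty$ and $d=10$, then the optimal exponent for both $er_m$ and $er_m^o$ equals
$$
\begin{cases}
r,&0<r\le1/2,\\
(9+2r)/20,&1/2\le r\le1+1/\sqrt2,\\
(13-1/r)/20,&1+1/\sqrt2\le r<9/5.
\end{cases}
$$

The closest results outside \cite{T1}, \cite{T2}, \cite{KT} concern approximation of zonoids. Bourgain, Lindenstrauss and Milman \cite{BLM} proved the lower bound $m^{-1/2-3/(2d)}$ for discretization of the $L_1$ norm of linear functions on the sphere $S^d$. Matching upper bounds are due to Matou\v sek \cite{Ma} ($d\ge4$) and Siegel \cite{Si} ($d=2,3$). The last assertion of Theorem \ref{IT2} rests on an analog of the bound from \cite{BLM}, and we do not regard that analog as new. The exponents $\rho_1$ and $\rho_2$ are caused by finite smoothness and, to our knowledge, have not appeared in this problem before. The origins of the tools are indicated where they are used.

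\section{A connection to numerical integration of products}
\label{B}

We first recall the classes. The class $\bW^r_p$ consists of the convolutions $\varphi*F_r$ with $\|\varphi\|_p\le1$, where
$$
F_r(\bx):=\prod_{j=1}^d\Big(1+2\sum_{k=1}^\infty k^{-r}\cos(kx_j-r\pi/2)\Big).
$$
For $e\subset\{1,\dots,d\}$ let $\Delta^l_\bt(e)$ be the product over $j\in e$ of the $l$-th differences with step $t_j$ in the variable $x_j$. We omit $l$ if $l=1$. The class $\bH^r_p$ is defined by the inequalities
$$
\|\Delta^{[r]+1}_\bt(e)f\|_p\le\prod_{j\in e}|t_j|^r
$$
for all $\bt$ and all $e$, including $e=\varnothing$.

Let $\mathcal V_j$ be the de la Vall\'ee Poussin kernels. Put $\cA_0:=1$, $\cA_1:=\mathcal V_1-1$, $\cA_s:=\mathcal V_{2^{s-1}}-\mathcal V_{2^{s-2}}$ for $s\ge2$, and
$$
\cA_\bs(\bx):=\prod_{j=1}^d\cA_{s_j}(x_j),\qquad A_\bs f:=f*\cA_\bs.
$$
The kernel $\cA_\bs$ has degree less than $2^{s_j}$ in $x_j$, and $\|\cA_\bs\|_1\ll1$, $\|\cA_\bs\|_\infty\ll2^{\|\bs\|_1}$. Denote by $\|\cdot\|_W$ the norm whose unit ball is $W$. We use the following standard relations (see \cite{Tbook}; the second one follows from the Bernstein inequality):
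\be\label{B1}
\|f\|_{\bH^r_p}\asymp\sup_\bs2^{r\|\bs\|_1}\|A_\bs f\|_p,\qquad
\|f\|_{\bW^r_\infty}\ll\sum_\bs2^{r\|\bs\|_1}\|A_\bs f\|_\infty,
\ee
\be\label{B2}
c\,\bH^{r+\e}_\infty\subset\bW^r_\infty\subset\bW^r_p\subset C\,\bH^r_p .
\ee

In the rest of this section $q$ is not an even integer and $W$ is $\bW^r_\infty$ or $\bH^r_\infty$. Note that $1\in W$. For given knots and weights put
$$
\nu(g):=\int g\,d\mu-\sum_{j=1}^m\la_jg(\xi^j),\qquad E:=\sup_{f\in W}|\nu(|f|^q)|.
$$
Fix a nonnegative $\zeta\in C_0^\infty(0,\infty)$ equal to $1$ on $[1/4,5]$, and set
$$
\psi(u):=\int\zeta(\tau)e^{i\tau u}d\tau.
$$
The next lemma says that a formula which discretizes the $L_q$ norm also integrates products of small functions from $W$. Fourier representations by ridge functions, as in its proof, are a familiar tool in the theory of neural networks (see, for instance, \cite{Ba}).

\begin{Lemma}\label{BL1}
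Let $k\in\N$ and $0<\delta\le1$. Assume that $\|f\|_W\le A$ and that $\|g_j\|_W\le A$, $\|g_j\|_\infty\le\delta$ for $j=1,\dots,k$. Then
$$
|\nu(\psi(f/\delta)g_1\cdots g_k)|\le C(q,k)(1+A)^q\delta^{k-q}E.
$$
In particular, the same kind of bound holds for $|\nu(g_1\cdots g_k)|$.
\end{Lemma}

\begin{proof}
Take $\Theta\in C_0^\infty(\R^k)$ equal to $v_1\cdots v_k$ on $[-1,1]^k$, and write $\Theta(\bv)=\int\hat\Theta(\by)e^{i\by\cdot\bv}d\by$. The substitution $\by=\tau\bw$ gives
$$
\psi(u)\Theta(\bv)=\iint\zeta(\tau)\tau^k\hat\Theta(\tau\bw)e^{i\tau(u+\bw\cdot\bv)}d\tau\,d\bw.
$$
Away from the origin the distributional Fourier transform of $|t|^q$ equals $c_q|\tau|^{-q-1}$, where $c_q=-2\Gamma(q+1)\sin(\pi q/2)$. Since $q$ is not even, $c_q\ne0$. Therefore
$$
\psi(u)\Theta(\bv)=\iint|u+\bw\cdot\bv-t|^qU(t,\bw)\,dt\,d\bw,
$$
where
$$
U(t,\bw):=c_q^{-1}\int\zeta(\tau)\tau^{k+q+1}\hat\Theta(\tau\bw)e^{i\tau t}d\tau
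$$
is a Schwartz function. Substitute $u=f(\bx)/\delta$ and $v_j=g_j(\bx)/\delta$, and apply $\nu$. It remains to note that
$$
\Big|\nu\Big(\Big|f+\sum_jw_jg_j-\delta t\Big|^q\Big)\Big|\le(A+A\|\bw\|_1+|t|)^qE.
$$
For the last assertion take $f=0$ and use $\psi(0)>0$.
\end{proof}

The case $k=1$, $\delta=1$ gives
\be\label{B3}
|\nu(g)|\ll E\|g\|_W.
\ee
We also need the mixed norm inequality of Littlewood \cite{Li} and Bohnenblust and Hille \cite{BH}: for every finite complex array $(T_\bi)$, $\bi=(i_1,\dots,i_d)$,
\be\label{B4}
\sum_{i_1}\Big(\sum_{i_2,\dots,i_d}|T_\bi|^2\Big)^{1/2}\le C(d)\max_{\epsilon^j_i=\pm1}\Big|\sum_\bi T_\bi\,\epsilon^1_{i_1}\cdots\epsilon^d_{i_d}\Big|.
\ee

\begin{Theorem}\label{BT1}
Let $r>0$ and let $q\in[1,\infty)$ not be an even integer. Then
$$
er^o_m(\bW^r_\infty,L_q)\gg m^{-\min(r,\rho_1)}.
$$
\end{Theorem}

\begin{proof}
Let $W=\bW^r_\infty$. Fix a nonzero $b\in C_0^\infty(0,2\pi)$ with $0\le b\le1$. For $N\in\N$ put $b_i(x):=b(Nx-2\pi i)$, $0\le i<N$. If $|\epsilon_i|\le1$, then $g:=N^{-r}\sum_i\epsilon_ib_i$ satisfies
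$$
\|A_sg\|_\infty\ll N^{-r}\min\big(1,(N2^{-s})^{[r]+1}\big).
$$
By (\ref{B1}), $\|g\|_W\ll1$ when $g$ is regarded as a function of any one of the variables $x_j$.

First take $N=2m$. Let $\epsilon_i=1$ if $b_i(x_1)$ vanishes at all knots, and $\epsilon_i=0$ otherwise. Then $\nu(g)\gg m^{-r}$, and (\ref{B3}) gives $E\gg m^{-r}$.

Next take $N=\lceil(2m)^{1/d}\rceil$, $b_\bi(\bx):=\prod_jb_{i_j}(x_j)$ and $T_\bi:=\nu(b_\bi)$. At least half of the $b_\bi$ vanish at all knots, so $\sum|T_\bi|\gg1$. The Cauchy inequality, (\ref{B4}), and Lemma \ref{BL1} with $k=d$, $\delta=N^{-r}$ yield
$$
1\ll N^{(d-1)/2}\max_{\epsilon^j_i=\pm1}\Big|\nu\Big(\prod_{j=1}^d\sum_i\epsilon^j_ib_i(x_j)\Big)\Big|\ll N^{(d-1)/2+qr}E.
$$
Hence $E\gg m^{-\rho_1}$.
\end{proof}

\section{A probabilistic construction of knots}
\label{C}

We choose the knots in blocks. Each block is drawn from a density that cancels the low frequency error of the preceding block. The idea of biasing new points against the accumulated error comes from online thinning \cite{DFGR} (see also \cite{EJJ}). Below $M$ is the size of a block, and $a\lessapprox b$ means $a\le C(\log(M+1))^Cb$. We call a continuous function $w$ an admissible density if $0\le w\le2$ and $\int w\,d\mu=1$.

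{\bf Correction property.} A class $G\subset\C(\T^d)$ has the correction property with exponent $\rho>0$ if for every admissible $w$ and every $M\in\N$ there are points $\bx^1,\dots,\bx^M$ and a continuous function $u$ such that $\int u\,d\mu=0$, $\|u\|_\infty\le1/3$, and
$$
\sup_{g\in G}\Big|\frac1M\sum_{i=1}^Mg(\bx^i)-\int g(w+u)\,d\mu\Big|\lessapprox M^{-\rho}.
$$
The constants here must not depend on $w$ and $M$.

\begin{Proposition}\label{CP1}
Let a bounded class $G$ have the correction property with exponent $\rho$. Then there is a cubature formula with at most $m$ knots and positive weights whose error on $G$ is $\ll m^{-\rho}(\log m)^C$. There is also one with $m$ knots and weights $1/m$ whose error is $\ll m^{-\min(\rho,1)}(\log m)^C$.
\end{Proposition}

\begin{proof}
Take block sizes $M_1,\dots,M_K$ and positive numbers $\beta_k$ with $\sum\beta_k=1$ and $\beta_k\le3\beta_{k+1}$. Start with $w_1:=1$. The correction property, applied to $w_k$ and $M_k$, gives a block of knots and a function $u_k$. Assign the weight $\beta_k/M_k$ to each of these knots. For $k<K$ define the admissible density $w_{k+1}:=1-\beta_ku_k/\beta_{k+1}$. Then
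$$
\sum_{k=1}^K\beta_k(w_k+u_k)=1+\beta_Ku_K,
$$
so the error of the resulting formula is
$$
\ll\beta_K+\sum_{k=1}^K\beta_kM_k^{-\rho}(\log(M_k+1))^C.
$$
For the first assertion we may assume that $m$ is large. Take $K=\lceil\rho\log m\rceil$, $M_k=[m/K]$, and $\beta_k$ proportional to $2^{-k}$. For the second, let $M_k$ be half of $m-M_1-\dots-M_{k-1}$, rounded up, until all $m$ knots are used, and put $\beta_k=M_k/m$. Then $M_k\le3M_{k+1}$, $M_K=1$, and $K\ll\log m$.
\end{proof}

Now fix an admissible $w$. Let $\bx^1,\dots,\bx^M$ be independent with distribution $w\,d\mu$, and put
$$
\sigma(g):=\frac1M\sum_{i=1}^Mg(\bx^i)-\int gw\,d\mu.
$$
We use a standard consequence of Bernstein's concentration inequality (see \cite{V}, Lemma 19.33). If $\mathcal F$ is a finite set of functions with $|g|\le a$ and $\|g\|_2^2\le v$, and $L:=\log(2|\mathcal F|)$, then
\be\label{C1}
\bbE\max_{g\in\mathcal F}|\sigma(g)|\ll(vL/M)^{1/2}+aL/M.
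\ee
Let $N(G,a)$ be the smallest size of an $a$-net of $G$ in the uniform norm. For $r>1/2$ put
$$
\theta:=2-1/r.
$$
The next lemma is a version of the classical chaining bound (compare \cite{KT}).

\begin{Lemma}\label{CL1}
Let $r>1/2$ and $D\ge\max(1,B)$. Assume that $\|g\|_\infty\le B$ and $\int|g|^\theta d\mu\le S$ for all $g\in G\subset\C(\T^d)$, and that $\log N(G,a)\le(D/a)^{1/r}$ for $a\ge M^{-r}$. Then
$$
\bbE\sup_{g\in G}|\sigma(g)|\lessapprox DM^{-r}+(D^{1/r}S/M)^{1/2}+D^{1/r}B^{1-1/r}/M.
$$
For $r\le1$ the last term can be omitted.
\end{Lemma}

\begin{proof}
We may assume that $B\ge DM^{-r}$. Put $a_j:=2^{-j}B$, and let $J\le r\log M$ be the last index with $a_J\ge DM^{-r}$. In a minimal $a_j$-net replace each element $h$ by $h\,\mathbf 1_{\{|h|>2a_j\}}$. Every $g\in G$ then has an approximant $g_j$ in the modified net such that $|g-g_j|\le3a_j$ and $g_j=0$ wherever $|g|\le a_j$. In particular, $g_0=0$ and $|\sigma(g-g_J)|\ll DM^{-r}$.

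The difference $g_j-g_{j-1}$ is bounded by $9a_j$ and vanishes outside the set $\{|g|>a_j\}$, whose measure is at most $Sa_j^{-\theta}$. Hence $\|g_j-g_{j-1}\|_2^2\ll Sa_j^{1/r}$. The logarithm of the number of such differences is at most $2(D/a_j)^{1/r}$. By (\ref{C1}),
$$
\bbE\sup_{g\in G}|\sigma(g_j-g_{j-1})|\ll(D^{1/r}S/M)^{1/2}+D^{1/r}a_j^{1-1/r}/M.
$$
In the last term use $a_j\ge DM^{-r}$ if $r\le1$, and $a_j\le B$ if $r>1$. Summation over $j$ finishes the proof.
\end{proof}

We apply this lemma to dyadic pieces of $|f|^q$. Take $\chi\in C_0^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$, and put $\phi(u):=|u|^q(\chi(u)-\chi(2u))$. Then $\phi\in C_0^\infty(-1,1)$ and
\be\label{C2}
|u|^q=\sum_{\delta\in\{1,1/2,1/4,\dots\}}\delta^q\phi(u/\delta),\qquad|u|\le1/2.
\ee
For large $M$ let $n$ be the largest integer with $2^n\le M(\log M)^{-2d-2}$. Let $K_n$ be the operator of convolution with $\cK_n:=\sum_{\|\bs\|_1\le n}\cA_\bs$. We have $\int\cK_nd\mu=1$, $\|\cK_n\|_1\ll n^d$, and $\|\cK_n\|_\infty\ll2^nn^d$. Together with (\ref{B1}) this gives
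\be\label{C3}
\|g-K_ng\|_v\lessapprox\min\big(\|g\|_v,\,M^{-r}\|g\|_{\bH^r_v}\big),\qquad1\le v\le\infty.
\ee
Define $G_\delta:=\{(I-K_n)\phi(f/\delta):f\in\bH^r_p\}$ and
$$
S(\delta):=\sup_{g\in G_\delta}\int|g|^\theta d\mu,\qquad B(\delta):=\sup_{g\in G_\delta}\|g\|_\infty.
$$

\begin{Proposition}\label{CP2}
Let $1<p\le\infty$, $r>\max(1/2,1/p)$, $q\ge1$, and $0<\rho\le r$. Suppose that for large $M$ and all $M^{-r}\le\delta\le1$
\be\label{C4}
\delta^{q-1/(2r)}(S(\delta)/M)^{1/2}\lessapprox M^{-\rho}.
\ee
If $r>1$, suppose in addition that
\be\label{C5}
\delta^{q-1/r}B(\delta)^{1-1/r}/M\lessapprox M^{-\rho}.
\ee
Then $\{|f|^q:f\in\bH^r_p\}$ has the correction property with exponent $\rho$.
\end{Proposition}

\begin{proof}
For bounded $M$ take $u=0$, so let $M$ be large. The entropy numbers of $\bH^r_p$, $r>1/p$, in the uniform norm satisfy $\e_k\ll k^{-r}(\log(k+1))^C$ (see \cite{Be} and \cite{DTU}, Ch.~6). The map $f\mapsto(I-K_n)\phi(f/\delta)$ has Lipschitz constant $\lessapprox1/\delta$ in this norm, and $B(\delta)\lessapprox1$. Thus, for $M^{-r}\le\delta\le1$, Lemma \ref{CL1} applies to $G_\delta$ with some $D\lessapprox1/\delta$. By (\ref{C4}), (\ref{C5}) and $q\ge1$,
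$$
\delta^q\,\bbE\sup_{g\in G_\delta}|\sigma(g)|\lessapprox M^{-\rho}.
$$
Apply (\ref{C2}) to $cf$, where $c\le1$ is such that $\|cf\|_\infty\le1/2$ on the class. The sum of the terms with $\delta<M^{-r}$ is $\ll M^{-r}$ in the uniform norm, and there are $\ll\log M$ other terms. Consequently,
\be\label{C6}
\bbE\sup_{f\in\bH^r_p}|\sigma((I-K_n)|f|^q)|\lessapprox M^{-\rho}.
\ee

Put $u(\by):=\sigma(\cK_n(\cdot-\by))$. Then $\int u\,d\mu=0$ and $\sigma(K_ng)=\int gu\,d\mu$. The polynomial $u$ has degree less than $2^n$ in each variable, so $\|u\|_\infty$ is comparable to its maximum modulus on a grid of $\ll2^{nd}$ points. By (\ref{C1}),
$$
\bbE\|u\|_\infty\ll(2^nn^{2d+1}/M)^{1/2}+2^nn^{d+1}/M,
$$
which tends to zero. By Markov's inequality there is a sample for which $\|u\|_\infty\le1/3$ and the supremum in (\ref{C6}) is at most twice its mean. This sample has the required property.
\end{proof}

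\section{Proof of Theorem \ref{IT1}}
\label{D}

We start with a chain rule for mixed differences.

\begin{Lemma}\label{DL1}
Let $e\ne\varnothing$, and let an $\R^k$-valued function $F$ be defined at the vertices $\bx+\sum_{j\in e}v_jt_j\mathbf e_j$, $v_j\in\{0,1\}$, of a box. Let $\Psi$ be a smooth function whose derivatives of orders $1,\dots,d$ are bounded by $A$ on the convex hull of the values of $F$. Then
$$
|\Delta_\bt(e)(\Psi\circ F)(\bx)|\le C(d,k)A\sum_\pi\prod_{b\in\pi}\max_\by|\Delta_\bt(b)F(\by)|.
$$
Here $\pi$ runs over the partitions of $e$ into nonempty blocks, and $\by$ runs over the vertices with $v_j=0$ for $j\in b$.
\end{Lemma}

\begin{proof}
Let $L$ be the function on $[0,1]^e$ that is affine in each variable and takes the given values at the vertices. Put $\partial_b:=\prod_{j\in b}\partial/\partial v_j$. The difference on the left equals the integral of $\partial_e(\Psi\circ L)$ over $[0,1]^e$. Expand this derivative by the usual chain rule, and note that $\partial_bL$ is a convex combination of the $\Delta_\bt(b)F(\by)$.
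\end{proof}

The following lemma is a counterpart, for compositions, of the quasi-algebra property of $\bH^r_p$. As in the proof of that property in \cite{T2}, we use the Nikol'skii inequality in part of the variables.

\begin{Lemma}\label{DL2}
Let $1/p<r<1$, $f\in\bH^r_p$, and $0<\delta\le1$. Then $\|\phi(f/\delta)\|_{\bH^r_p}\ll\delta^{-d}$.
\end{Lemma}

\begin{proof}
Let $\Omega_b$ be the supremum of $|\Delta_\bt(b)f|$ over the variables $x_j$, $j\notin b$. Expand $f=\sum A_\bs f$. The Nikol'skii inequality in the variables outside $b$ and the Bernstein inequality in the variables from $b$ give
$$
\|\Omega_b\|_p\ll\sum_\bs2^{-r\|\bs\|_1}\prod_{j\notin b}2^{s_j/p}\prod_{j\in b}\min(1,2^{s_j}|t_j|)\ll\prod_{j\in b}|t_j|^r.
$$
For $e\ne\varnothing$ Lemma \ref{DL1} gives $|\Delta_\bt(e)\phi(f/\delta)|\ll\delta^{-d}\sum_\pi\prod_{b\in\pi}\Omega_b$. The factors of each product depend on disjoint groups of variables, so their $L_p$ norms multiply. The case $e=\varnothing$ is trivial.
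\end{proof}

We can now prove Theorem \ref{IT1}. The lower bound follows from Theorem \ref{BT1} and (\ref{B2}). By (\ref{B2}) it suffices to prove the upper bound for $\bH^r_p$. If $r\le1/2$, then $\rho=r$ and the bound is (\ref{I1}).

Let $1/2<r<1$. Then $0<\theta<1$, and therefore $\int|g|^\theta d\mu\le\|g\|_p^\theta$. By Lemma \ref{DL2} and (\ref{C3}), the left side of (\ref{C4}) is
$$
\lessapprox M^{-1/2}\delta^{q-1/(2r)}\min(1,\delta^{-d}M^{-r})^{1-1/(2r)}.
$$
This expression increases on $(0,M^{-r/d}]$ and is monotone on $[M^{-r/d},1]$. Its values at $\delta=M^{-r/d}$ and $\delta=1$ are $M^{-\rho_1}$ and $M^{-r}$. Thus (\ref{C4}) holds. Since $\rho<1$, Propositions \ref{CP2} and \ref{CP1} complete the proof. \qed

\section{Upper bounds for classes with larger smoothness}
\label{E}

For $r>1$ the function $\phi(f/\delta)$ varies on many scales, but the short scales occupy only a small part of $\T^d$. We make this precise by a decomposition of Whitney type.

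\begin{Lemma}\label{EL1}
Let $r>1$ be a noninteger, $f\in\bH^r_\infty$, and $0<\delta\le1$. Then $\phi(f/\delta)=\sum_\ell g_\ell$, where $\ell$ runs over the numbers $2^{-j}\delta^{1/r}$, $j\ge0$, with $\ell\ge c\delta$, and for all $e$ and $\bt$
\be\label{E1}
\|\Delta^{[r]+1}_\bt(e)g_\ell\|_\infty\ll\prod_{j\in e}(|t_j|/\ell)^r,\qquad\mu(\operatorname{supp}g_\ell)\ll(\ell^r/\delta)^{1/(r-1)}.
\ee
\end{Lemma}

\begin{proof}
Write $r=k+\alpha$ with $k\in\N$, $0<\alpha<1$, and let $|\gamma|$ be the order of a multi-index $\gamma$. By (\ref{B1}),
\be\label{E2}
\|D^\gamma f\|_{\bH^\alpha_\infty}\ll1,\qquad\gamma\in\Gamma:=\{0,\dots,k\}^d.
\ee
In particular, the Taylor polynomial $P_\bx$ of $f$ at $\bx$ of total degree $k$ satisfies
\be\label{E3}
|D^\gamma(f-P_\bx)(\by)|\ll|\by-\bx|^{r-|\gamma|},\qquad|\gamma|\le k.
\ee

Let $\varrho(\bx)$ be the distance from $\bx$ to the set $\{|f|\ge2\delta\}$, with $\varrho=\infty$ if this set is empty. Mollifying the indicator of $\{\varrho>3\ell\}$, we obtain a function $\chi_\ell$ that equals $0$ where $\varrho\le2\ell$, equals $1$ where $\varrho\ge4\ell$, and satisfies $|D^\gamma\chi_\ell|\ll\ell^{-|\gamma|}$. Put $\eta_\ell:=\chi_\ell$ for $\ell=\delta^{1/r}$ and $\eta_\ell:=\chi_\ell-\chi_{2\ell}$ for smaller $\ell$. Define
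$$
g_\ell:=\eta_\ell\,\phi(f/\delta).
$$
Since $f$ is Lipschitz, $\varrho\gg\delta$ on $\{|f|\le\delta\}$. Hence $g_\ell=0$ for $\ell<c\delta$, and $\sum g_\ell=\phi(f/\delta)$.

{\it Smoothness.} Let $\bx\in\operatorname{supp}g_\ell$. On the ball $B(\bx,2\ell)$ we have $|f|\le2\delta$. Since $\ell^r\le\delta$, (\ref{E3}) gives $|P_\bx|\ll\delta$ there. Equivalence of norms on polynomials and (\ref{E3}) show that
\be\label{E4}
|D^\gamma f|\ll\delta\ell^{-|\gamma|}\quad\text{on }B(\bx,2\ell)
\ee
for $|\gamma|\le k$. For the other $\gamma\in\Gamma$ this follows from (\ref{E2}), because then $\delta\ell^{-|\gamma|}\ge1$. Moreover, for boxes contained in this ball,
\be\label{E5}
|\Delta_\bt(e)D^\gamma f|\ll\delta\ell^{-|\gamma|}\prod_{j\in e}(|t_j|/\ell)^\alpha,\qquad\gamma\in\Gamma.
\ee
Indeed, if $\gamma_j<k$ for all $j\in e$, we use (\ref{E4}) with one more derivative in each $x_j$, $j\in e$. Otherwise $|\gamma|+\alpha|e|\ge r$, and (\ref{E5}) follows from (\ref{E2}).

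For $\beta\in\Gamma$ the function $\ell^{|\beta|}D^\beta g_\ell$ is a fixed smooth function of the quantities $\ell^{|\gamma|}D^\gamma\eta_\ell$ and $\ell^{|\gamma|}D^\gamma f/\delta$, $\gamma\in\Gamma$. These are bounded on the ball. Therefore Lemma \ref{DL1} and (\ref{E5}) give
$$
|\Delta_\bt(e)D^\beta g_\ell|\ll\ell^{-|\beta|}\prod_{j\in e}(|t_j|/\ell)^\alpha
$$
for boxes with sides at most $\ell/d$ that have a vertex in $\operatorname{supp}g_\ell$. For other boxes with such sides the left side is zero. Differences with longer steps are removed by the triangle inequality, so the bound holds for all boxes. Taking $\beta_j=k$ for $j\in e$ and $\beta_j=0$ otherwise, we get the first inequality in (\ref{E1}).

{\it Size of the support.} We may assume that $\ell^r\le c_1\delta$ with a small constant $c_1$. Let $\bx\in\operatorname{supp}g_\ell$. Then $|f(\bx)|\le\delta$ and $\varrho(\bx)\le8\ell$. By (\ref{E3}) the oscillation of $P_\bx$ on $B(\bx,8\ell)$ is at least $\delta/2$. By equivalence of norms on polynomials, for some $j$ we have $|\partial_jP_\bx|\gg\delta/\ell$ on a ball of radius $\gg\ell$ inside $B(\bx,\ell)$. If $c_1$ is small, (\ref{E3}) gives the same for $\partial_jf$. Thus, for some $\la=c\delta/\ell$, the union of the sets
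$$
U_j:=\{|f|\le2\delta,\ |\partial_jf|\ge\la\}
$$
fills a fixed proportion of $B(\bx,\ell)$. By Fubini's theorem, $\mu(\operatorname{supp}g_\ell)\ll\sum_j\mu(U_j)$.

Note that $\la\ll1$. By (\ref{E3}), a period of any line parallel to the $j$-th axis splits into $\ll\la^{-1/(r-1)}$ intervals, on each of which $\partial_jf$ differs by at most $\la/4$ from a polynomial of degree less than $k$. The set where this polynomial has modulus at least $3\la/4$ has a bounded number of components. Hence, on this line, the set $\{|\partial_jf|\ge\la\}$ is covered by $\ll\la^{-1/(r-1)}$ intervals on which $|\partial_jf|\ge\la/2$. In each of them the set $\{|f|\le2\delta\}$ has length at most $8\delta/\la$. Therefore
$$
\mu(U_j)\ll\ell(\ell/\delta)^{1/(r-1)}=(\ell^r/\delta)^{1/(r-1)},
$$
as required.
\end{proof}

We now prove the upper bounds in Theorem \ref{IT2}. By (\ref{B2}) it suffices to consider $\bH^r_\infty$. First let $r>1$ be a noninteger, so that $1<\theta<2$. A mixed difference increases the measure of the support by at most a constant factor. Hence (\ref{E1}) and (\ref{C3}) give, for $v=\theta$ and $v=\infty$,
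$$
\|g_\ell-K_ng_\ell\|_v\lessapprox(\ell^r/\delta)^{\frac1{v(r-1)}}\min\big(1,(M\ell^d)^{-r}\big).
$$
For $\delta\ge M^{-r}$ there are $\ll\log M$ scales $\ell$. Thus the left side of (\ref{C4}) is
$$
\lessapprox\max_\ell\ M^{-1/2}\,\delta^{q-1/(2r)}(\ell^r/\delta)^{\frac1{2(r-1)}}\min\big(1,(M\ell^d)^{1/2-r}\big).
$$
For fixed $\ell$ this expression is monotone in $\delta$, and $\ell^r\le\delta\ll\ell$. Evaluating at the two ends, we bound it by a constant times
$$
M^{-1/2}\big(\ell^{qr-1/2}+\ell^{q+1/2-1/(2r)}\big)\min\big(1,(M\ell^d)^{1/2-r}\big).
$$
Each of the two terms is largest at $\ell=M^{-1/d}$ or at $\ell=1$. The corresponding values are $M^{-\rho_1}$, $M^{-\rho_2}$ and $M^{-r}$. This proves (\ref{C4}).

Next, $B(\delta)\lessapprox\min(1,(M\delta^d)^{-r})$. Evaluating at $\delta=1$ and $\delta=M^{-1/d}$, we see that the left side of (\ref{C5}) is $\lessapprox M^{-r}+M^{-1-(q-1/r)/d}$. Since $d\ge2$,
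$$
1+\frac{q-1/r}d-\rho_2=\frac12-\frac{1+1/r}{2d}\ge0,
$$
so (\ref{C5}) holds as well. Propositions \ref{CP2} and \ref{CP1} give both upper bounds, even with $(\log m)^C$ in place of $m^\e$.

For integer $r$ use the embedding $\bH^r_\infty\subset C\,\bH^{r'}_\infty$ with $r'<r$ close to $r$. For $r=1$ this step relies on Theorem \ref{IT1}. \qed

\section{Further lower bounds}
\label{F}

\begin{Theorem}\label{FT1}
Let $d\ge2$ and let $q\in[1,\infty)$ not be an even integer.

(i) For every $r>0$ we have $er_m^o(\bH^r_\infty,L_q)\gg m^{-1/2-(2q+1)/(2d)}$.

(ii) If $1<r<2-2/d$, then $er_m^o(\bH^r_\infty,L_q)\gg m^{-\rho_2}$.
\end{Theorem}

Theorems \ref{BT1} and \ref{FT1}, together with (\ref{B2}), give all the lower bounds in Theorem \ref{IT2}. Part (i) is the analog of the bound from \cite{BLM} mentioned in the Introduction. For part (ii) we decompose a test function locally into plane waves. We then use one random function from the class to follow a plane wave in each of many small cubes at the same time.

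\begin{proof}
Let $W=\bH^r_\infty$, and let $\nu$ and $E$ be as in Section \ref{B}. Put $s:=q+(d+1)/2$ in case (i), and $s:=d\rho_2=q+(d+1)/2-1/(2r)$ in case (ii).

{\it Step 1. Reduction to one frequency block.} We will show that for $\omega\ge\omega_0$ every complex trigonometric polynomial $F$ with frequencies in $\{\bk:k_1\ge\omega/2,\ \|\bk\|_\infty\le4\omega\}$ satisfies
\be\label{F1}
|\nu(F)|\ll\omega^sE\|F\|_\infty.
\ee
By symmetry the same then holds with $\pm k_j$ in place of $k_1$.

This implies the theorem. Indeed, take $N=\lceil(2m)^{1/d}\rceil$, and let $F^0$ be the sum of those $b_\bi$ from the proof of Theorem \ref{BT1} that vanish at all knots. Then $\nu(F^0)\gg1$ and $\|D^\gamma F^0\|_\infty\ll N^{|\gamma|}$. A smooth dyadic partition of unity in the frequency domain splits $F^0$ into a bounded polynomial of bounded degree and $2d$ polynomials of the above types for each dyadic $\omega\ge\omega_0$. The latter have uniform norms $\ll\min(1,(N/\omega)^{[s]+1})$. By (\ref{B3}) and (\ref{F1}) we obtain $1\ll N^sE$.

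{\it Step 2. Local plane waves.} Let $\|F\|_\infty\le1$. Choose $\ell$ with $2\pi/\ell\in\N$, namely $\ell=2\pi/7$ in case (i) and $\ell\asymp\omega^{-1/r}$ in case (ii). For large $\omega_0$ we have $4/\omega\le\ell\le1$.

Fix a real Schwartz function $\kappa$ with spectrum in $[-1,1]$ and $\kappa\ge1$ on $[-1,1]$. Dividing a standard partition of unity by $\kappa$, we find $h\in C_0^\infty(-1,1)$ with $0\le h\le1$ and $\sum_{i\in\Z}(h\kappa)(x-i)=1$. For $\bz\in\ell\Z^d\cap[0,2\pi)^d$ put
$$
h_\bz(\bx):=\prod_jh\Big(\frac{x_j-z_j}\ell\Big),\qquad F_\bz(\bx):=F(\bx)\prod_j\kappa\Big(\frac{x_j-z_j}\ell\Big).
$$
Functions that have the factor $h_\bz$ are regarded as functions on $\T^d$. Then $F=\sum_\bz h_\bz F_\bz$.

Write $F_\bz(\bx)=\int\Phi_\bz(\by)e^{i\by\cdot(\bx-\bz)}d\by$. The function $\Phi_\bz$ is supported in $\{y_1\ge\omega/4,\ \|\by\|_\infty\le5\omega\}$, and by Plancherel's theorem
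\be\label{F2}
\|D^\gamma\Phi_\bz\|_{L_2(\R^d)}\ll\ell^{|\gamma|+d/2}.
\ee
For $J=(t,\ba)\in\R\times\R^{d-1}$, $\ba=(a_2,\dots,a_d)$, define
$$
L_{\bz,J}(\bx):=t+x_1-z_1+\sum_{j=2}^da_j(x_j-z_j),\qquad X_\bz(J):=\nu\big(h_\bz\,\psi(\omega L_{\bz,J})\big),
$$
$$
c_\bz(J):=\frac\omega{2\pi}\int_0^\infty\Phi_\bz(\tau,\tau\ba)\,\tau^{d-1}e^{-i\tau t}d\tau.
$$
The function $c_\bz$ is supported in the strip $\Pi:=\R\times[-20,20]^{d-1}$. Since $\zeta=1$ on $[1/4,5]$, Fourier inversion in $t$ and the substitution $\by=(\tau,\tau\ba)$ give
$$
F_\bz=\int c_\bz(J)\,\psi(\omega L_{\bz,J})\,dJ.
$$
Fix an integer $K>q$, and put
$$
\Lambda:=\omega^{(d+1)/2}\ell^{d/2},\qquad Y_\bz(J):=\Lambda^{-1}(1+t^2)^Kc_\bz(J).
$$
Then
\be\label{F3}
|\nu(h_\bz F_\bz)|\le\Lambda\int_\Pi|Y_\bz(J)X_\bz(J)|\,(1+t^2)^{-K}dJ.
\ee

Plancherel's theorem in $t$, the same substitution, and (\ref{F2}) give $\|c_\bz\|_{L_2(\R^d)}\ll\Lambda$. In this computation a derivative in $t$ contributes a factor $\ll\omega$, and a derivative in $a_j$ contributes a factor $\ll\omega\ell$. Multiplication by $t$ corresponds to a derivative in $\tau$ and contributes a factor $\ll\ell+1/\omega\ll1$. Hence
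\be\label{F4}
\|D^\gamma Y_\bz\|_{L_2(\R^d)}\ll\omega^{\gamma_1}(\omega\ell)^{\gamma_2+\dots+\gamma_d},\qquad\gamma\in\{0,1\}^d.
\ee

In case (i), for $J\in\Pi$ the function $L_{\bz,J}$ coincides on the support of $h_\bz$ with a periodic function of norm $\ll1+|t|$ in $W$. Lemma \ref{BL1} with $\delta=1/\omega$ and $g_j=\delta h((x_j-z_j)/\ell)$ gives $|X_\bz(J)|\ll(1+|t|)^q\omega^qE$. Now (\ref{F3}), (\ref{F4}) and the Cauchy inequality yield (\ref{F1}).

From now on we consider case (ii). Tile $\R^d$ by boxes $R$ with sides $\ell^r,\ell^{r-1},\dots,\ell^{r-1}$, and let $|R|$ be their volume. Note that $\ell^r\asymp1/\omega$ and $\ell^{r-1}\asymp1/(\omega\ell)$. The univariate Sobolev inequality in each variable and (\ref{F4}) give
\be\label{F5}
\sum_R|R|\sup_R|Y_\bz|^2\ll1.
\ee

{\it Step 3. A random function.} Split the grid of points $\bz$ into a bounded number of sets $Z=Z_1\times\dots\times Z_d$, where each $Z_j$ is $5\ell$-separated and lies in an interval of length $1$. It suffices to estimate $\sum_{\bz\in Z}|\nu(h_\bz F_\bz)|$ for one such set. After a translation we may assume that $Z\subset[0,1]^d$.

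Fix $\eta\in C_0^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For $j=2,\dots,d$ define
$$
G_j(x):=\sum_{\substack{H=\ell,2\ell,4\ell,\dots\\ H\le1}}\ \sum_{i\in\Z}H^r\big(\alpha_{j,H,i}+\beta_{j,H,i}(x/H-i)\big)\,\eta(x/H-i),
$$
where all coefficients are independent and uniform on $[-1,1]$. Since $1<r<2$, the functions $G_j$ and $G_j'$ are bounded and $|G_j'(x)-G_j'(y)|\ll|x-y|^{r-1}$, with deterministic constants. Independently of $G=(G_2,\dots,G_d)$ and of each other, choose $t^0$ with density proportional to $(1+t^2)^{-K}$, and $\ba^0$ uniform on a sufficiently large fixed cube centered at the origin. Put
$$
f_0(\bx):=t^0+x_1+\sum_{j=2}^d\big(a^0_jx_j+G_j(x_j)\big),\qquad J_\bz:=(f_0,\partial_2f_0,\dots,\partial_df_0)(\bz).
$$
For fixed $G$ the map $(t^0,\ba^0)\mapsto J_\bz$ is affine with Jacobian $1$, and it moves the points of the support by a bounded distance. Therefore, given $G$, the density of $J_\bz$ is $\gg(1+t^2)^{-K}$ on $\Pi$.

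Let $T_zG_j$ be the tangent line to $G_j$ at $z$. In $f_0$ replace $G_j$ by
$$
G_j(x)+\sum_{z\in Z_j}\eta((x-z)/\ell)\,(T_zG_j-G_j)(x).
$$
The added terms have disjoint supports. On them $|T_zG_j-G_j|\ll\ell^r$ and $|(T_zG_j-G_j)'|\ll\ell^{r-1}$, so the H\"older bounds are preserved. Multiply each univariate summand by a fixed cutoff that equals $1$ on $[-1,2]$ and is supported in $[-2,3]$, and extend it periodically. We obtain a function $f$ with $\|f\|_W\ll1+|t^0|$ that coincides with $L_{\bz,J_\bz}$ on the support of $h_\bz$ for every $\bz\in Z$. Thus
$$
X_\bz(J_\bz)=\nu(h_\bz\,\psi(\omega f)),\qquad\bz\in Z.
$$
Apply (\ref{B4}) and Lemma \ref{BL1} with $\delta=1/\omega$ and $g_j=\delta\sum_{z\in Z_j}\pm h((x_j-z)/\ell)$. Here $\|g_j\|_W\ll1$, because $\delta\asymp\ell^r$. Since $\bbE|t^0|^q<\infty$, we get
\be\label{F6}
\bbE\sum_{z_1}\Big(\sum_{z_2,\dots,z_d}|X_\bz(J_\bz)|^2\Big)^{1/2}\ll\omega^qE.
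\ee

{\it Step 4. A two-point estimate.} Fix $\bz\in Z$. Let $\bz'\in Z$ satisfy $z_1'=z_1$, and put $\by:=\bz'-\bz$. If $J_\bz=J=(t,\ba)$, then $J_{\bz'}$ equals the vector $V_{\bz'}(J,G)$ with coordinates
$$
t+\sum_{j=2}^d\big(a_jy_j+G_j(z_j')-G_j(z_j)-G_j'(z_j)y_j\big),\qquad a_j+G_j'(z_j')-G_j'(z_j).
$$
We claim that for every fixed $J$ and every box $R$ of the tiling
\be\label{F7}
\mathbb P_G\{V_{\bz'}(J,G)\in R\}\ll|R|\,(\|\by\|_\infty+\ell)^{-r}\prod_{j=2}^d(|y_j|+\ell)^{1-r}.
\ee
This is trivial for $\by=0$. Otherwise, for each $j$ with $y_j\ne0$ choose a scale $H_j\in(|y_j|/8,|y_j|/4]$ and an index $i_j$ with $|z_j'/H_j-i_j|\le1/2$. Denote the corresponding coefficients by $\alpha_j,\beta_j$, and fix all the others. The chosen term of $G_j$ vanishes near $z_j$. At $z_j'$ it has the value $H_j^r(\alpha_j+\beta_j(z_j'/H_j-i_j))$ and the derivative $H_j^{r-1}\beta_j$.

Hence the $j$-th coordinate of $V_{\bz'}$ falls into a given interval of length $\ell^{r-1}$ with probability $\ll(\ell/|y_j|)^{r-1}$. These events are independent and are determined by the $\beta_j$. Given the $\beta_j$, the first coordinate falls into a given interval of length $\ell^r$ with probability $\ll(\ell/\|\by\|_\infty)^r$, as we see by varying the $\alpha_j$ with the largest $|y_j|$. This proves (\ref{F7}).

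The right side of (\ref{F7}) is at most $|R|\prod_{j\ge2}(|y_j|+\ell)^{-\vartheta}$, where $\vartheta:=r-1+r/(d-1)$. The assumption $r<2-2/d$ means exactly that $\vartheta<1$. By (\ref{F5}),
$$
\bbE_G\sum_{\bz':\,z_1'=z_1}|Y_{\bz'}(V_{\bz'}(J,G))|^2\ll\sum_{\bz':\,z_1'=z_1}\ \prod_{j=2}^d(|z_j'-z_j|+\ell)^{-\vartheta}\ll\ell^{1-d}.
$$
Thus there is a constant $C_0$ such that, for every $J$, the sum under the expectation is at most $C_0\ell^{1-d}$ with probability at least $1/2$.

{\it Step 5. Conclusion.} Let $I_{z_1}$ be the indicator of the event
$$
\sum_{\bz':\,z_1'=z_1}|Y_{\bz'}(J_{\bz'})|^2\le C_0\ell^{1-d}.
$$
Condition on $G$, use the lower bound for the density of $J_\bz$ from Step 3, and change the order of integration. By Step 4 and (\ref{F3}),
$$
\bbE\big(I_{z_1}|Y_\bz(J_\bz)X_\bz(J_\bz)|\big)\gg\int_\Pi|Y_\bz X_\bz|\,(1+t^2)^{-K}dJ\ge\Lambda^{-1}|\nu(h_\bz F_\bz)|.
$$
Sum over $\bz\in Z$, apply the Cauchy inequality for each $z_1$, and use (\ref{F6}):
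$$
\sum_{\bz\in Z}|\nu(h_\bz F_\bz)|\ll\Lambda\,\ell^{(1-d)/2}\omega^qE=\omega^{q+(d+1)/2}\ell^{1/2}E\asymp\omega^sE.
$$
This proves (\ref{F1}) and the theorem.
\end{proof}

\section{Discussion}
\label{Disc}

Our first remark concerns the choice of knots. The optimal equal weight formulas for the $L_2$ norm in \cite{T2} are the Korobov and Fibonacci formulas. They can be far from optimal for other norms.

\begin{Proposition}\label{GP1}
Let $r>0$, $\ba\in\Z^d$, and let $q\in[1,\infty)$ not be an even integer. Then
$$
\sup_{f\in\bW^r_\infty}\Big|\|f\|_q^q-\frac1m\sum_{j=1}^m|f(2\pi j\ba/m)|^q\Big|\gg m^{-qr/d},
$$
with a constant independent of $\ba$.
\end{Proposition}

\begin{proof}
By the pigeonhole principle there is $\bk\in\Z^d\setminus\{0\}$ with $\|\bk\|_\infty\le m^{1/d}$ and $\bk\cdot\ba\equiv0\pmod m$. Then $|\nu(e^{i\bk\cdot\bx})|=1$. Expand the exponential into $2^d$ products of univariate sines and cosines, and apply Lemma \ref{BL1} with $\delta=m^{-r/d}$.
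\end{proof}

For instance, let $d=2$, $q=1$ and $1/2<r<1$. On $\bH^r_\infty$ the Fibonacci formulas have error $\gg m^{-r/2}$, while the optimal error is $m^{-r/2-1/4}$ up to logarithmic factors.

Second, it is proved in \cite{T2} for $q=2$, $r<1/2$, and in \cite{KT} for all $q$ and $r\le1/2$, that decay $k^{-r}$ of the entropy numbers in the uniform norm implies the same decay of $er_m$, up to logarithmic factors. Given any non-even $q$ and any $r>1/2$, we have $\rho_1<r$ for large $d$. Theorem \ref{BT1} then shows that this implication fails already on $\bW^r_\infty$, even with optimal weights. Our results say nothing about this implication for even $q$.

Third, the loss is caused by the form of the sum $\sum\la_j|f(\xi^j)|^q$ and not by a lack of information. For $r>1/p$ the Smolyak algorithm recovers $f\in\bH^r_p$ in $L_1$ from $m$ values with error $\ll m^{-r}(\log m)^C$ (see \cite{DTU}, Ch.~5). Truncating the approximant at the uniform bound of the class and integrating the $q$-th power of its modulus gives $\|f\|_q^q$ with the same order of error.

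Finally, several questions remain open. We have not determined the logarithmic factors in Theorem \ref{IT1}, nor have we treated sharp bounds for $p<\infty$ and $r\ge1$. For $p=\infty$ the exponent is undetermined only when $r\ge\max(1,2-2/d)$ and $\rho_2<\min(r,\rho_1)$. In that case the optimal exponent for $er^o_m$ lies between $\rho_2$ and $\rho_2+1/(2rd)$. We also do not know whether equal weights attain the exponent $\rho$ of Theorem \ref{IT2} whenever $\rho>1$.

\begin{thebibliography}{99}

\bibitem{Ba} A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory {\bf 39} (1993), 930--945.

\bibitem{Be} E.S. Belinsky, Estimates of entropy numbers and Gaussian measures for classes of functions with bounded mixed derivative, J. Approx. Theory {\bf 93} (1998), 114--127.

\bibitem{BH} H.F. Bohnenblust and E. Hille, On the absolute convergence of Dirichlet series, Ann. of Math. {\bf 32} (1931), 600--622.

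\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Math. {\bf 162} (1989), 73--141.

\bibitem{DTU} Dinh D\~ung, V.N. Temlyakov and T. Ullrich, {\it Hyperbolic Cross Approximation}, Birkh\"auser, 2018; arXiv:1601.03978.

\bibitem{DFGR} R. Dwivedi, O.N. Feldheim, O. Gurel-Gurevich and A. Ramdas, The power of online thinning in reducing discrepancy, Probab. Theory Related Fields {\bf 174} (2019), 103--131.

\bibitem{EJJ} E. Ezeunala, A.V. Jha and H. Jiang, Quasi-Monte Carlo beyond Hardy--Krause II: $(1+\varepsilon)n$ samples suffice, arXiv:2609.10921.

\bibitem{KT} E.D. Kosov and V.N. Temlyakov, Bounds for the sampling discretization error and their applications to the universal sampling discretization, arXiv:2312.05670.

\bibitem{Li} J.E. Littlewood, On bounded bilinear forms in an infinite number of variables, Quart. J. Math. {\bf 1} (1930), 164--174.

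\bibitem{Ma} J. Matou\v sek, Improved upper bounds for approximation by zonotopes, Acta Math. {\bf 177} (1996), 55--73.

\bibitem{Si} J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

\bibitem{Tbook} V.N. Temlyakov, {\it Multivariate Approximation}, Cambridge University Press, 2018.

\bibitem{T1} V.N. Temlyakov, Sampling discretization error for function classes, arXiv:1812.08100.

\bibitem{T2} V.N. Temlyakov, Sampling discretization error of integral norms for function classes with small smoothness, arXiv:2203.07126.

\bibitem{V} A.W. van der Vaart, {\it Asymptotic Statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
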